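# AMENABILITY AND CONVEX INTEGRANDS FOR FUNCTIONALS WITH POINTWISE NONLOCALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the functionals
$$I(u)=\int_\Omega f\big(x,u(g_1(x)),\dots,u(g_l(x))\big)\,d\mu_\Omega(x),$$
where the deviations $g_i$ are nonsingular and countable-to-one, $u$ takes values in a convex polytope, and $f$ is an integrably bounded Carathéodory function. It is proved that the weak relaxations of all such functionals with given deviations are uniform limits of functionals with convex integrands if and only if the orbit relation of the deviations is amenable. In this case, which covers arbitrary noncommensurate delays, the relaxation has a cell formula and an integral representation, and weak lower semicontinuity is equivalent to convexity of the sums of $f$ along orbits. For every nonamenable row of deviations we construct a convex functional of a vector function which lies at a positive distance from all functionals with convex integrands, whatever their deviations. Convexity along orbits is necessary for weak lower semicontinuity without any amenability assumption. We show that it is also sufficient for Bernoulli shifts with a finite alphabet over any countably infinite group, where it need not imply convexity of $I$.

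## 1. Introduction

Let $\Omega$ and $\Theta$ be Polish spaces with finite Borel measures $\mu_\Omega$ and $\mu_\Theta$, the latter nonatomic, and let $K\subset\mathbb R^k$ be a compact convex polytope. Denote by $\mathcal U$ the set of $K$-valued elements of $L^2(\Theta;\mathbb R^k)$. It is compact and metrizable in the weak topology. We study the functionals
$$I(u):=\int_\Omega f\big(x,u(g_1(x)),\dots,u(g_l(x))\big)\,d\mu_\Omega(x),\qquad u\in\mathcal U. \tag{1}$$
The *deviations* $g_i\colon\Omega\to\Theta$ are Borel maps satisfying
$$\mu_\Theta(e)=0\ \Rightarrow\ \mu_\Omega(g_i^{-1}(e))=0. \tag{2}$$
The *integrand* $f$ belongs to $L^1(\Omega;C(K^l))$, and we put $|f|(x):=\max|f(x,\cdot)|$. The greatest weakly lower semicontinuous minorant of $I$, its *relaxation*, is denoted by $sc^-I$, and $\|I\|:=\sup_{\mathcal U}|I|$.

Without deviations, the classical theory [4, 7] makes two assertions. A weakly lower semicontinuous functional is convex, and this convexity comes from the integrand. It is the second assertion that supplies a test for semicontinuity and a formula for the relaxation.

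Stepanov [15] found the range of validity of the first assertion for integrands with values in $\mathbb R\cup\{+\infty\}$. It holds for all of them exactly when the row $(g_1,\dots,g_l)$ is *unifiable*. This means that some measurable $\chi\colon\Theta\to\mathbb R$ with negligible level sets satisfies $\chi\circ g_1=\dots=\chi\circ g_l$ a.e. Under a somewhat stronger condition, Stepanov and Zdorovtsev [17] represented the relaxation by convexifying a new integrand with countably many deviations.

These are commensurability conditions, and they exclude typical control problems with several delays [16]. Such problems have instead been relaxed in spaces of measures [14, 18]. Double integrals, which correspond to deviations with uncountable fibres, are treated for instance in [5, 11].

Here we determine the range of validity of the second assertion for countable-to-one deviations. The integrand in (1) is far from unique, so we read that assertion generously. Let $\mathcal C$ be the class of all functionals on $\mathcal U$ of the form (1) with $f(x,\cdot)$ convex, where $\Omega$, $l$ and the deviations are *arbitrary*, subject only to (2). Let $\overline{\mathcal C}$ be its closure with respect to $\|\cdot\|$.

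Our main result, Theorem 3, states that $sc^-I\in\overline{\mathcal C}$ for all $K$ and $f$ if and only if the row $(g_1,\dots,g_l)$ is amenable. For amenable rows, unifiable or not, Theorem 1 gives a cell formula, an integral representation, and a necessary and sufficient condition on $f$ for semicontinuity, which we call orbital convexity. For every nonamenable row, Theorem 2 produces a convex functional outside $\overline{\mathcal C}$. Finally, Theorem 4 shows that orbital convexity characterizes semicontinuity also for Bernoulli shifts with a finite alphabet, even over nonamenable groups.

The amenable case rests on approximation by finite orbits, which is available by the theorem of Connes, Feldman and Weiss [2]. Most of the work goes into the other two results. Theorem 2 uses the isoperimetric criterion of Kaimanovich [8] and the randomization of Abért and Weiss [1], and we include proofs of the versions needed. Its comparison of two random sets was suggested by Mester's example [12] of stochastically ordered processes with no invariant monotone coupling.

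## 2. Amenability of deviations and orbital convexity

From now on the deviations of $I$, but not those of the members of $\mathcal C$, are assumed *countable-to-one*. We write $g(x):=\{g_1(x),\dots,g_l(x)\}$. For a function $\xi$ defined on $g(x)$ we put
$$f[x,\xi]:=f\big(x,\xi(g_1(x)),\dots,\xi(g_l(x))\big).$$

By the Lusin–Novikov theorem, $\Omega$ splits into countably many Borel pieces on which all the $g_i$ are injective. On each piece the image of $\mu_\Omega$ under $g_i$ has a density with respect to $\mu_\Theta$. We discard the negligible preimage of the set where this density vanishes. Then the $g_i$ also map null sets to null sets.

Let $\sim$ be the equivalence relation on $\Omega\sqcup\Theta$ generated by $x\sim g_i(x)$. The intersections of its classes with $\Theta$ are the *orbits*. We use the following standard facts [6, 9], valid after an invariant null set is discarded.

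There are nonsingular Borel bijections $h_1,h_2,\dots$ of $\Theta$ such that the orbit of $y$ is $\{h_i(y)\}_{i\ge1}$. Each class of $\sim$ carries a positive weight $\rho$, defined up to a common factor. The ratios $\rho(z')/\rho(z)$ are Borel, and with $\mu:=\mu_\Omega+\mu_\Theta$ one has
$$\int\sum_{z'\sim z}\Phi(z,z')\,d\mu(z)=\int\sum_{z'\sim z}\Phi(z',z)\frac{\rho(z')}{\rho(z)}\,d\mu(z) \tag{3}$$
whenever $\Phi$ is Borel and nonnegative, or one of the sides converges absolutely. We put $\rho(S):=\sum_{z\in S}\rho(z)$.

We also need an elementary remark. Suppose that the points $h_{i_1}(y),\dots,h_{i_m}(y)$ are distinct for all $y$ in a set of positive measure. Separating them by elements of a countable base, we find a Borel subset $B$ of positive measure such that the sets $h_{i_1}(B),\dots,h_{i_m}(B)$ are pairwise disjoint. We call this *passing to a tower*.

A *cell partition* is a Borel equivalence relation $E$ on $\Theta$ whose classes $E(y)$, the *cells*, are finite subsets of orbits. Let $\Omega_E$ be the set of $x$ such that $g(x)$ lies in one cell.

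**Definition 1.** *The row $(g_1,\dots,g_l)$ is called amenable if for every $\varepsilon>0$ there is a cell partition $E$ with $\mu_\Omega(\Omega\setminus\Omega_E)<\varepsilon$.*

By breaking very large cells into points, we may require the cells to have bounded cardinality. Take such partitions $E'_m$ for $\varepsilon=2^{-m}$ and put $E_n:=\bigcap_{m\ge n}E'_m$. Then each $E_n$ has cells of bounded cardinality, and
$$E_1\subset E_2\subset\dots,\qquad \mu_\Omega(\Omega\setminus\Omega_{E_n})\to0. \tag{4}$$
Thus Definition 1 says that the orbit relation is hyperfinite. By [2] this is equivalent to its amenability.

**Example 1.** If the $g_i$ are restrictions of elements of a countable amenable group of nonsingular transformations, then the row is amenable [2]. This covers arbitrary constant delays, rotations of the circle, and maps $x\mapsto a_ix+b_i$ of intervals with $a_i\ne0$. The row $(\mathrm{id},g_2)$ is amenable for every countable-to-one $g_2$ satisfying (2), see [3].

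On the other hand, the identity together with generators of an essentially free measure preserving action of a nonamenable group forms a nonamenable row [9]. Two rotations of the sphere $S^2$ generating a free group give an example. Multiplying $\Omega$ and $\Theta$ by an interval on which the deviations act trivially makes this row unifiable and leaves it nonamenable.

For a finite subset $S$ of an orbit $O$ and for $\xi\in K^O$ set
$$H_S(\xi):=\sum_{x:\ g(x)\cap S\neq\emptyset}\rho(x)f[x,\xi].$$
By (3), the integral over $y\in\Theta$ of $\sum_{x:\,y\in g(x)}|f|(x)\rho(x)/\rho(y)$ is at most $l\int|f|\,d\mu_\Omega$. Hence on almost every orbit all these series converge absolutely and uniformly.

**Definition 2.** *The integrand $f$ is called orbitally convex if, for almost every orbit $O$ and every finite $S\subset O$, the function $H_S$ is convex in $\xi|_S$ for all fixed values of the remaining variables.*

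**Proposition 1.** *If $I$ is weakly lower semicontinuous, then $f$ is orbitally convex.*

PROOF: Suppose not. On each orbit where the condition fails there are $S$ and $\xi^\pm\in K^O$, equal outside $S$, such that $\xi^0:=(\xi^++\xi^-)/2$ satisfies $2H_S(\xi^0)>H_S(\xi^+)+H_S(\xi^-)$.

For a finite $S'\supset S$ let $H'$ be the part of $H_S$ formed by the terms with $g(x)\subset S'$. Let $r$ be the sum of $\rho(x)|f|(x)$ over the other terms. If $S'$ is large, then
$$\Delta:=H'(\xi^0)-\tfrac12H'(\xi^+)-\tfrac12H'(\xi^-)>2r. \tag{5}$$
We may take the values of $\xi^\pm$ on $S'$ in a fixed countable dense subset of $K$.

Only countably many choices are now involved. Hence (5) holds for all $y$ in a set $B$ of positive measure, with
$$S_y=\{h_{i_1}(y),\dots,h_{i_m}(y)\}\subset S'_y=\{h_{i_1}(y),\dots,h_{i_{m'}}(y)\},$$
where the indices and the values of $\xi^\pm$ do not depend on $y$. Passing to a tower, we make the sets $S'_y$ pairwise disjoint.

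Choose signs $\varepsilon_n\colon B\to\{\pm1\}$ converging weakly to zero. On $S'_y$ put $u_n:=\xi^{\varepsilon_n(y)}$ and $u:=\xi^0$. Elsewhere let both functions equal a fixed point of $K$. Then $u_n\rightharpoonup u$, while (3) gives
$$\limsup_n I(u_n)-I(u)\le\int_B\frac{2r-\Delta}{\rho(y)}\,d\mu_\Theta(y)<0. \qquad\square$$

## 3. Relaxation and convex integrands: amenable case

For a finite subset $S$ of an orbit define
$$f_S(\xi):=\frac1{\rho(S)}\sum_{x:\ g(x)\subset S}\rho(x)f[x,\xi],\qquad \xi\in K^S.$$
Its convex envelope $f_S^{**}$ is continuous, because $K^S$ is a polytope. Taking convex envelopes does not increase uniform distances. Therefore, for a cell partition $E$ with cells of bounded cardinality, the functional
$$J_E(u):=\int_\Theta f^{**}_{E(y)}\big(u|_{E(y)}\big)\,d\mu_\Theta(y)$$
is well defined and belongs to $\mathcal C$.

**Theorem 1.** *Let the countable-to-one row $(g_1,\dots,g_l)$ be amenable, and let $E_n$ be as in (4).*

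(a) *The relaxation is the uniform limit of $J_{E_n}$. More precisely,*
$$\|sc^-I-J_{E_n}\|\le\int_{\Omega\setminus\Omega_{E_n}}|f|\,d\mu_\Omega .$$

(b) *There is $F\in L^1(\Theta;C(K^{\mathbb N}))$ such that*
$$sc^-I(u)=\int_\Theta F\big(y,u(h_1(y)),u(h_2(y)),\dots\big)\,d\mu_\Theta(y),\qquad u\in\mathcal U.$$

(c) *The functional $I$ is weakly lower semicontinuous if and only if $f$ is orbitally convex. In this case $I$ is convex.*

PROOF: (a) Write $E=E_n$, and let $I_E$ be the integral (1) taken over $\Omega_E$. Let $D$ be a Borel set meeting every cell exactly once. By (3),
$$I_E(u)=\int_\Theta f_{E(y)}(u|_{E(y)})\,d\mu_\Theta=\int_D\frac{\rho(E(y))}{\rho(y)}f_{E(y)}(u|_{E(y)})\,d\mu_\Theta .$$
Split $D$ into finitely many sets $D_m$ according to the cardinality $m$ of the cell, and enumerate the points of each cell in a Borel way. The map $u\mapsto(u|_{E(y)})_{y\in D}$ identifies $\mathcal U$ with the product of the sets of measurable functions $D_m\to K^m$. It is a weak homeomorphism, since all functions are uniformly bounded and the enumerating maps preserve null sets in both directions.

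In these variables $I_E$ has no deviations. The classical relaxation theorem [4, Ch. IX] says that such a functional over a nonatomic measure is relaxed by convexifying its integrand. Thus $sc^-I_E=J_E$. It remains to note that $\|sc^-I-sc^-I_E\|\le\|I-I_E\|$.

(b) Put $F_1(y,\cdot):=f^{**}_{E_1(y)}$. For $n\geq2$ and $S=E_n(y)$ put
$$F_n(y,\cdot):=f_S^{**}-\sum_{S'}\frac{\rho(S')}{\rho(S)}f_{S'}^{**},$$
where $S'$ runs over the cells of $E_{n-1}$ contained in $S$. The functions $f_{S'}$ depend on disjoint groups of variables. Hence the subtracted sum is the convex envelope of $\sum_{S'}\rho(S')f_{S'}/\rho(S)$. The latter function differs from $f_S$ only by the terms with $x\in\Omega_{E_n}\setminus\Omega_{E_{n-1}}$. So (3) yields
$$\int_\Theta\max|F_n(y,\cdot)|\,d\mu_\Theta\le\int_{\Omega_{E_n}\setminus\Omega_{E_{n-1}}}|f|\,d\mu_\Omega,\qquad \int_\Theta F_n(y,u|_{E_n(y)})\,d\mu_\Theta=J_{E_n}(u)-J_{E_{n-1}}(u).$$
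Regard $F_n(y,\cdot)$ as a function on $K^{\mathbb N}$ by assigning to each $z\in S$ the first index $i$ with $h_i(y)=z$. Then $F:=\sum_nF_n$ converges in $L^1(\Theta;C(K^{\mathbb N}))$, and by (a) it represents $sc^-I$.

(c) Necessity is Proposition 1. Let $f$ be orbitally convex. Freeze the variables outside $S$ at a fixed point of $K$. Then $H_S/\rho(S)$ becomes a convex function $\tilde f_S$ on $K^S$. Every set $g(x)$ meets at most $l$ cells, so (3) gives
$$\int_\Theta\max\big|\tilde f_{E_n(y)}-f_{E_n(y)}\big|\,d\mu_\Theta\le l\int_{\Omega\setminus\Omega_{E_n}}|f|\,d\mu_\Omega\to0.$$
Hence $I\in\overline{\mathcal C}$. Being convex and strongly continuous, $I$ is weakly lower semicontinuous. $\square$

The integrand in (b) is not asserted to be convex. Note also that (c) does not conflict with the counterexamples of [15], whose integrands take the value $+\infty$.

**Corollary 1.** *Let the countable-to-one row be amenable, and let $f\colon\Omega\times\mathbb R^{kl}\to\mathbb R$ restrict to an integrand for every cube $K$. Suppose that (1) is finite and strongly continuous on $L^p(\Theta;\mathbb R^k)$, $1\le p<\infty$. Then it is weakly lower semicontinuous there if and only if $f$ is orbitally convex for every cube $K$.*

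PROOF: Necessity follows by restriction to cubes. Conversely, by Theorem 1(c) the functional is convex on bounded functions, and hence on $L^p$ by continuity. $\square$

For instance, for delays $g_i(x)=x-\tau_i$ on intervals with Lebesgue measure one has $\rho\equiv1$. Whatever the numbers $\tau_i$, the criterion is then convexity, in each finite set of variables, of the formal sums $\sum_x f(x,\xi(x-\tau_1),\dots,\xi(x-\tau_l))$ along almost all orbits.

## 4. Relaxation and convex integrands: nonamenable case

We begin with a version of the isoperimetric criterion of [8].

**Lemma 1.** *If the row is not amenable, then there are a Borel set $A\subset\Theta$ of positive measure, a Borel graph on $A$, and constants $d\in\mathbb N$ and $C,\eta>0$ with the following properties.*

(i) *The set $N(y)$ of neighbours of each $y\in A$ has between $1$ and $d$ elements. If $y'\in N(y)$, then $\rho(y')\le C\rho(y)$ and $\{y,y'\}\subset g(x)$ for some $x$.*

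(ii) *For every orbit $O$ and every finitely supported $\lambda\colon A\cap O\to[0,\infty)$,*
$$\sum_y\rho(y)\sum_{y'\in N(y)}\big(\lambda(y')-\lambda(y)\big)_+\ge\eta\sum_y\rho(y)\lambda(y). \tag{6}$$

PROOF: There is $\varepsilon>0$ such that $\mu_\Omega(\Omega\setminus\Omega_E)\ge2\varepsilon$ for all cell partitions $E$. Choose a Borel set $\Omega_0$ with $\mu_\Omega(\Omega\setminus\Omega_0)<\varepsilon$ which lies in finitely many pieces of injectivity, and on which the ratios $\rho(g_i(x))/\rho(x)$ are bounded away from $0$ and $\infty$. Join two distinct points of $\Theta$ if they belong to $g(x)$ for some $x\in\Omega_0$. The degrees of this graph and the ratios of weights of neighbours are bounded.

Suppose that removing a Borel set $Z$ leaves only finite components. These components and the points of $Z$ form a cell partition $E$. If $x\in\Omega_0\setminus\Omega_E$, then $g(x)$ meets $Z$. By (3), therefore, $\mu_\Theta(Z)\ge c$, where $c>0$ does not depend on $Z$. Fix a positive $\eta<c/\mu_\Theta(\Theta)$.

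For $S\subset A\subset\Theta$ let $\partial_AS$ be the set of points of $A\setminus S$ adjacent to $S$. We claim that for some $A$ of positive measure,
$$\rho(\partial_AS)\ge\eta\rho(S)\quad\text{for all finite } S\subset A\text{ lying in one orbit}. \tag{7}$$
Suppose not. Then in every $A$ of positive measure the sets violating (7) cover a set of positive measure, since otherwise we could discard their orbits. Passing to a tower, we obtain a Borel family of violating sets $S_y$, $y\in B$, with $\mu_\Theta(B)>0$ and with the sets $S_y\cup\partial_AS_y$ pairwise disjoint. By (3),
$$\mu_\Theta\Big(\bigcup_y\partial_AS_y\Big)\le\eta\,\mu_\Theta\Big(\bigcup_yS_y\Big).$$
Start with $A=\Theta$, remove both unions from $A$, and repeat, taking intersections at limit ordinals. At some countable ordinal only a null set remains. Let $Z$ consist of this null set and all the removed boundaries. Each component of $\Theta\setminus Z$ lies in one of the sets $S_y$, and $\mu_\Theta(Z)\le\eta\mu_\Theta(\Theta)<c$. This contradiction proves the claim.

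Restrict the graph to a set $A$ satisfying (7). Applied to single points, (7) shows that $N(y)\ne\emptyset$. It also gives (6) for characteristic functions, and the general case follows by integrating over the level sets of $\lambda$. $\square$

Observe that every functional
$$\int_A\sum_{y'\in N(y)}f_0\big(y,y',u(y),u(y')\big)\,d\mu_\Theta(y) \tag{8}$$
with a bounded Carathéodory function $f_0$ has the form (1) *with the given deviations*. Indeed, choose in a Borel way a point $x(y,y')\in\Omega_0$ with $y,y'\in g(x)$. Let $f(x,\cdot)$ be the sum of $f_0(y,y',\cdot)\rho(y)/\rho(x)$ over the pairs assigned to $x$, and apply (3). This operation preserves the weighted sums along orbits. Terms depending only on $u(y)$ can be included, since $N(y)\neq\emptyset$.

**Proposition 2.** *If the row is not amenable, then for $K=[-1,1]$ there is an orbitally convex quadratic integrand for which $I$ is not convex. If the row is also unifiable, this functional is not weakly lower semicontinuous.*

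PROOF: Apply (6) to $\lambda=\xi^2$. The Cauchy–Schwarz inequality and Lemma 1(i) give $c>0$ such that
$$\sum_y\rho(y)\sum_{y'\in N(y)}\big(\xi(y)-\xi(y')\big)^2\ge c\sum_y\rho(y)\xi(y)^2$$
for all finitely supported real $\xi$. Hence the functional
$$I(u):=\int_A\Big(\sum_{y'\in N(y)}\big(u(y)-u(y')\big)^2-c\,u(y)^2\Big)d\mu_\Theta$$
has an orbitally convex integrand. It is not convex, since $I(\pm1)<0=I(0)$.

If $\chi$ is as in the definition of unifiability, then the image of $\mu_\Theta$ under $\chi$ is nonatomic. Take signs $\varepsilon_n$ converging weakly to zero for this image measure. Then $\varepsilon_n\circ\chi\rightharpoonup0$ and $I(\varepsilon_n\circ\chi)=I(1)<I(0)$. $\square$

To separate a convex functional from $\mathcal C$ we test it on random functions. Attach independent labels $\omega_y$, uniformly distributed in $[0,1]$, to the points of $\Theta$. A *local random field* is an expression
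$$U(y)=\Phi\big(y,\omega_{t_1(y)},\dots,\omega_{t_m(y)}\big)\in K,$$
where $\Phi$ and $t_i\colon\Theta\to\Theta$ are Borel. Let $J$ be any functional of the form (1), with arbitrary deviations satisfying (2). We define $J[U]$ by substituting $U$ for $u$ and taking the expectation *under* the integral sign. For each $x$ only finitely many labels are involved.

**Lemma 2** (cf. [1]). *For every local random field $U$ there are random elements $u_n$ of $\mathcal U$ such that $\mathbf E\,J(u_n)\to J[U]$ for all such $J$. In particular, $|I[U]-J[U]|\le\|I-J\|$.*

PROOF: Take a refining sequence of finite Borel partitions of $\Theta$ which separates points. Give independent labels to the elements of the $n$-th partition, and let each point inherit the label of its element. Define $u_n$ by the same formula as $U$. For fixed $x$, the finitely many distinct points involved are separated for all large $n$. The two expected values of the integrand at $x$ then coincide. Dominated convergence completes the proof. $\square$

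The idea of the next construction is as follows. For a finite set $X$ of vertices of a graph, consider the number of its points minus the number of its two-point components. This quantity is a sum of local terms and is nondecreasing in $X$. It gives a pair of neighbours the same cost as a single point. If the local terms were themselves nondecreasing, then (6) would force pairs to cost more on average. We shall convert monotonicity into convexity by a change of variables, and convexity back into monotonicity by random signs.

**Theorem 2.** *Let the countable-to-one row $(g_1,\dots,g_l)$ be nonamenable. Then for some $k$ and $K=[-1,1]^k$ there is a bounded integrand such that the functional (1) is convex, and hence weakly lower semicontinuous, but*
$$\inf_{J\in\mathcal C}\|I-J\|>0 .$$

PROOF: *Step 1. Equalizing the weights.* Let $A,d,\eta$ be given by Lemma 1. Choose $\delta\in(0,1)$ so small that, with $\theta:=1+\delta$,
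$$\theta^2\big(1+(8+4d)\delta\big)<\tau:=\frac{1+\eta/d}{\theta}. \tag{9}$$
For $y'\in N(y)\cup\{y\}$ let $\kappa(y,y')$ be $\log_\theta(\rho(y)/\rho(y'))$ rounded towards zero. This integer is antisymmetric in $y,y'$ and bounded. Choose $T\in\mathbb N$ with $|\kappa|\le\delta T$.

The elements of $V:=A\times\{1,\dots,T\}$ will be called *sites*. For $y'\in N(y)$, join $(y,j)$ to $(y',j+\kappa(y,y'))$ whenever both are sites. Write $N(v)$ for the set of neighbours of a site $v$. It has at most $d$ elements.

Put $w(y,j):=\theta^j\rho(y)$, and let $\nu$ be the measure equal to $\theta^j\mu_\Theta$ on $A\times\{j\}$. Formula (3) holds on $V$ with $\nu$ and $w$ in place of $\mu$ and $\rho$. Moreover,
$$\theta^{-1}\le w(v')/w(v)\le\theta\qquad\text{for }v'\in N(v).$$

*Step 2. The functional.* To each site $v$ attach variables $a(v)$ and $b(v,v')$, $v'\in N(v)$, with values in $[-1,1]$. The variable $b(v,v')$ will serve as a copy of $a(v')$. The variables attached to the sites over $y$ form the vector $u(y)\in[-1,1]^k$, where $k:=T(d+1)$. Superfluous components are ignored.

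For variables $\alpha(v),\beta(v,v')\in[0,1]$ set
$$\pi(v,v'):=\alpha(v)\prod_{v''\in N(v)\setminus\{v'\}}\big(1-\beta(v,v'')\big),$$
$$\mathcal H(\alpha,\beta):=\int_V\Big[(1+4\delta)\alpha(v)+\sum_{v'\in N(v)}\Big(\delta\beta(v,v')-\tfrac12\pi(v,v')\pi(v',v)\Big)\Big]d\nu(v).$$
The degrees and the ratios of weights of neighbours are bounded. Hence the second variation of $\mathcal H$ in a direction $(\dot\alpha,\dot\beta)$ is at least $-C_1\int(\dot\alpha^2+\sum\dot\beta^2)\,d\nu$ for some $C_1>0$.

Put $M:=C_1/\delta$ and
$$\phi(t):=-\frac1M\log\big(1-(1-e^{-M})t^2\big),\qquad |t|\le1.$$
This smooth function takes values in $[0,1]$ and satisfies
$$\phi(0)=0,\qquad\phi(\pm1)=1,\qquad\delta\phi''\ge C_1\phi'^2. \tag{10}$$
Finally, with $L:=2(d\max|\phi'|/\delta)^2$, define
$$q(v,v'):=a(v)^2+L\big(b(v,v')-a(v')\big)^2,$$
$$I(u):=\mathcal H\big(\phi(a),\phi(b)\big)+d\max\phi''\int_V\sum_{v'\in N(v)}\big(q(v,v')-1\big)_+^3\,d\nu(v). \tag{11}$$
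Each term involves the values of $u$ at one point or at two neighbouring points. Thus $I$ has the form (8), and hence the form (1).

*Step 3. Convexity.* By (3), the first variation of $\mathcal H$ can be written as
$$\int_V\Big(P(v)\dot\alpha(v)+\sum_{v'\in N(v)}P(v,v')\dot\beta(v,v')\Big)d\nu .$$
In this computation the variation of $\pi(v,v')$ receives the coefficient $-\frac12(1+w(v')/w(v))\,\pi(v',v)$, which lies between $-\theta\alpha(v')$ and $0$. Since $\pi$ is nonincreasing in $\beta$, we obtain $P(v,v')\ge\delta$. We also obtain
$$P(v)\ge1+4\delta-\theta\sum_{v'\in N(v)}\alpha(v')\prod_{v''\in N(v)\setminus\{v'\}}\big(1-\beta(v,v'')\big). \tag{12}$$

Call $v$ *good* if $\alpha(v')\le\beta(v,v')+\delta/d$ for all $v'\in N(v)$, and *bad* otherwise. With $\beta(v,v')$ in place of $\alpha(v')$, the sum in (12) is the probability that exactly one of several independent events occurs, so it is at most $1$. Thus at a good site
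$$P(v)\ge1+4\delta-(1+\delta)^2\ge\delta .$$
At every site, $P(v)\ge\delta-2d$.

Differentiate (11) twice along a segment in $\mathcal U$ with direction $(\dot a,\dot b)$. By the chain rule, the first term contributes at least
$$\int_V\Big[\big(P(v)\phi''(a)-C_1\phi'(a)^2\big)\dot a^2+\sum_{v'}\big(P(v,v')\phi''(b)-C_1\phi'(b)^2\big)\dot b^2\Big]d\nu .$$
By (10), this is at least $-2d\max\phi''\int_{\rm bad}\dot a^2\,d\nu$.

All the functions $(q-1)_+^3$ are convex. At a bad site, the choice of $L$ gives $q(v,v')\ge2$ for some $v'$. The second derivative of the corresponding function $(q-1)_+^3$ is then at least $6\dot a(v)^2$. So the second term of (11) contributes at least $6d\max\phi''\int_{\rm bad}\dot a^2\,d\nu$. Hence $I$ is convex.

*Step 4. Two random fields.* For $X\subset V$ and $\varepsilon\colon V\to\{\pm1\}$ define $u_{X,\varepsilon}$ by
$$a:=\varepsilon1_X,\qquad b(v,v'):=a(v').$$
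The superfluous components and the values outside $A$ are set to zero. On such functions the second term of (11) vanishes. The product $\pi(v,v')\pi(v',v)$ equals $1$ if $\{v,v'\}$ is a connected component of $X$, and $0$ otherwise. Let $X^{(2)}$ be the union of the two-point components of $X$. For Borel $X$ and $\varepsilon$, formula (3) gives
$$I(u_{X,\varepsilon})=\int_Xc\,d\nu-\tfrac12\nu(X^{(2)}),\qquad 1\le c(v)\le1+(4+2d)\delta, \tag{13}$$
where $c(v):=1+4\delta+\delta\sum_{v'\in N(v)}w(v')/w(v)$.

Let $p_1(y),\dots,p_d(y)$ list each neighbour of $y$ once, in a Borel way, the list being completed by repetitions of $y$. Given $s,t\ge0$, attach to each $y\in A$ the following *clusters* $Q$ and *rates* $r_Q$.

- The clusters of the first kind are $\{(y,j)\}$, $1\le j\le T$, with rate $s\theta^{-j}$.
- The clusters of the second kind are the nonempty sets
$$\big\{(y,j),\ \big(p_i(y),\,j+\kappa(y,p_i(y))\big)\big\}\cap V,\qquad 1\le i\le d,\quad j\in\mathbb Z,$$
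with rate $t\theta^{-j}/d$.

Clusters with different indices are counted separately. Select the clusters independently with probabilities $1-e^{-r_Q}$, and let $X$ be the union of the selected ones. Choose the signs $\varepsilon(v)$ uniformly, independently of each other and of $X$. Then $U_{s,t}:=u_{X,\varepsilon}$ is a local random field.

The events $v\in X$ and $v\in X^{(2)}$ depend on a bounded number of clusters, each of rate $O(s+t)$. Expanding their probabilities to first order and using (13) and (3), we get
$$I[U_{s,t}]=\int_A\ \sum_{Q\text{ attached to }y}r_Q\frac{e(Q)}{\rho(y)}\,d\mu_\Theta(y)+O\big((s+t)^2\big).$$
Here $e(\{v\}):=c(v)w(v)$, while $e(Q):=\sum_{v\in Q}(c(v)-\frac12)w(v)$ if $Q$ has two points.

A cluster of the first kind has $e(Q)\ge\theta^j\rho(y)$. A cluster of the second kind has
$$e(Q)\le\big(1+(8+4d)\delta\big)\theta^{j+1}\rho(y),$$
and for each $i$ at most $\theta T$ values of $j$ occur. Consequently
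$$I[U_{s,0}]\ge sT\mu_\Theta(A)-O(s^2),\qquad I[U_{0,t}]\le t\theta^2\big(1+(8+4d)\delta\big)T\mu_\Theta(A)+O(t^2).$$
By (9) we can fix $t_0>0$ such that
$$\Delta:=I[U_{\tau t_0,0}]-I[U_{0,t_0}]>0. \tag{14}$$

*Step 5. Convex integrands order these fields the other way.* Let $J\in\mathcal C$, and fix a point of its domain of integration. Let $\Phi(X)$ be the value of its integrand at this point on $u_{X,\varepsilon}$, averaged over the signs. This function depends on finitely many sites. It is nondecreasing in $X$ by Jensen's inequality, because adding a site to $X$ adds to $u_{X,\varepsilon}$ an independent term of mean zero.

Put $\psi(v):=\Phi(X\cup\{v\})-\Phi(X)\ge0$, extend $\psi$ by zero to $A\times\mathbb Z$, and set
$$\Lambda(y):=\sum_j\theta^{-j}\psi(y,j).$$
The derivative of $\mathbf E\,\Phi(X)$ with respect to $r_Q$ equals $\mathbf E[\Phi(X\cup Q)-\Phi(X)]$. By monotonicity, the expression in brackets is at least $\max_Q\psi$. A sum of maxima is at least the maximum of the sums, so summation over $j$ gives
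$$\partial_s\mathbf E\,\Phi=\mathbf E\sum_y\Lambda(y),\qquad \partial_t\mathbf E\,\Phi\ge\mathbf E\,\frac1d\sum_{y,i}\max\big\{\Lambda(y),\ \theta^{\kappa(y,p_i(y))}\Lambda(p_i(y))\big\}.$$

Consider separately each of the finitely many orbits that contribute, and put $\lambda:=\Lambda/\rho$ on it. Since $\theta^{\kappa(y,y')}\ge\theta^{-1}\rho(y)/\rho(y')$, its contribution to the last expression under the expectation is at least
$$\frac1\theta\sum_y\rho(y)\Big(\lambda(y)+\frac1d\sum_{y'\in N(y)}\big(\lambda(y')-\lambda(y)\big)_+\Big)\ge\tau\sum_y\Lambda(y),$$
where we used (6). Hence $\partial_t\mathbf E\,\Phi\ge\tau\,\partial_s\mathbf E\,\Phi$ for all $s,t$.

Integrate this inequality along the segment from $(\tau t_0,0)$ to $(0,t_0)$, and then over the domain of integration of $J$. The result is
$$J[U_{0,t_0}]\ge J[U_{\tau t_0,0}].$$
Together with (14) and Lemma 2, this gives $\|I-J\|\ge\Delta/2$. The number $\Delta$ does not depend on $J$. $\square$

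In particular, this functional has no representation as in Theorem 1(b) with a convex $F$, for any choice of countably many deviations. Indeed, freezing all but finitely many variables of $F$ would approximate it uniformly by members of $\mathcal C$.

We can now state the main result.

**Theorem 3.** *For a countable-to-one row $(g_1,\dots,g_l)$ the following are equivalent, where $k$, $K$ and $f$ range over all admissible choices.*

(i) *The row is amenable.*

(ii) *The relaxation of every functional (1) belongs to $\overline{\mathcal C}$.*

(iii) *Every weakly lower semicontinuous functional (1) belongs to $\overline{\mathcal C}$.*

(iv) *Every orbitally convex integrand defines a convex functional.*

*If the row is unifiable, these are also equivalent to the following.*

(v) *Every orbitally convex integrand defines a weakly lower semicontinuous functional.*

PROOF: By Theorem 1, (i) implies all the other statements. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 2. The remaining implications follow from Proposition 2. $\square$

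## 5. Semicontinuity without convexity: Bernoulli shifts

Unifiability cannot be omitted from the last part of Theorem 3. Let $\Gamma$ be a countably infinite group, and let $Z$ be a finite probability space with at least two points of positive mass. Take $\Omega=\Theta=Z^\Gamma$ with the product measure and the action $(\gamma x)_\sigma:=x_{\sigma\gamma}$. Let
$$g_i(x):=\gamma_ix,\qquad\gamma_1,\dots,\gamma_l\in\Gamma. \tag{15}$$
The action is essentially free and preserves the measure, so $\rho\equiv1$. Each $\Gamma$-orbit is a union of orbits of the row. Therefore orbital convexity means that, for a.e. $x$ and every finite $S\subset\Gamma$, the function
$$H_S(x,\xi):=\sum_{\gamma\in\bigcup_i\gamma_i^{-1}S}f(\gamma x,\xi_{\gamma_1\gamma},\dots,\xi_{\gamma_l\gamma}),\qquad\xi\in K^\Gamma,$$
is convex in $\xi|_S$.

We extend $I$ to larger probability spaces. Suppose that $\Gamma$ acts on a probability space $Y$ preserving the measure, and that $y\mapsto x(y)\in\Theta$ is equivariant and measure preserving. For measurable $v\colon Y\to K$ put
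$$I(v):=\mathbf E\,f\big(x(y),v(\gamma_1y),\dots,v(\gamma_ly)\big).$$
This applies in particular to $Y\times B^\Gamma$, where $B$ is another finite probability space.

In $L^1(\Omega;C(K^l))$, the integrand can be approximated by integrands which depend on finitely many coordinates of $x$ and are Lipschitz in the other variables. This gives the following continuity property.

**(C)** For every $\delta>0$ there are a finite $G\subset\Gamma$ and $\delta'>0$ with the following property. Let $(x,\xi)$ and $(x',\xi')$ be random elements of $\Theta\times K^l$, where $x$ and $x'$ have law $\mu_\Theta$. If $x|_G\neq x'|_G$ with probability less than $\delta'$, and $\|\xi-\xi'\|_2<\delta'$, then $|\mathbf E f(x,\xi)-\mathbf E f(x',\xi')|<\delta$.

**Lemma 3.** *Let $f$ be orbitally convex, let $U\colon Y\times B^\Gamma\to K$ be measurable, and let $v(y):=\int U(y,b)\,db$. Then $I(U)\ge I(v)$.*

PROOF: By (C) we may assume that $U$ depends only on $y$ and on $b|_F$ for a finite $F\subset\Gamma$. For $R\subset\Gamma$ define a random element $\Xi^R$ of $K^\Gamma$ by
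$$\Xi^R_\gamma(y,b):=\mathbf E\big[U(\gamma y,\gamma b)\,\big|\,y,\ b|_R\big].$$
The coordinate $\Xi^R_\gamma$ depends on $R$ only through $R\cap F\gamma$. Moreover,
$$\Xi^R_\gamma(\sigma y,\sigma b)=\Xi^{R\sigma}_{\gamma\sigma}(y,b). \tag{16}$$

Let $R$ contain each element of $\Gamma$ independently with probability $t$, and put
$$m(t):=\mathbf E\,f\big(x(y),(\Xi^R_{\gamma_i})_i\big).$$
Then $m$ is a polynomial, $m(0)=I(v)$ and $m(1)=I(U)$. Differentiation, as in the Margulis–Russo formula [13], gives
$$m'(t)=\sum_{\sigma\in\bigcup_iF\gamma_i}\mathbf E\Big[f\big(x(y),(\Xi^{R\cup\{\sigma\}}_{\gamma_i})_i\big)-f\big(x(y),(\Xi^{R\setminus\{\sigma\}}_{\gamma_i})_i\big)\Big].$$
In the term with index $\sigma$ replace $(y,b)$ by $(\sigma^{-1}y,\sigma^{-1}b)$. By (16) and the invariance of the law of $R$,
$$m'(t)=\mathbf E\Big[H_S\big(x(y),\Xi^{R\cup\{e\}}\big)-H_S\big(x(y),\Xi^{R\setminus\{e\}}\big)\Big],$$
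where $S:=F^{-1}$ and $e$ is the identity of $\Gamma$. The two configurations coincide outside $S$, and the second is the average of the first over $b_e$. By Jensen's inequality, $m'(t)\ge0$. $\square$

**Theorem 4.** *For the deviations (15), the functional $I$ is weakly lower semicontinuous on $\mathcal U$ if and only if $f$ is orbitally convex.*

PROOF: By Proposition 1 only sufficiency has to be proved. Let $u_n\rightharpoonup u$. We may assume that $I(u_n)$ converges.

*Step 1. Bounding the total influence.* Fix $\varepsilon\in(0,1)$ and mark each element of $\Gamma$ independently with probability $\varepsilon$. Let $Y:=(Z\times\{0,1\})^\Gamma$ be the space of pairs $y$ consisting of $x\in\Theta$ and the marks. For an independent $b\in Z^\Gamma$, let $x^b$ be obtained from $x$ by replacing its marked coordinates with those of $b$. Put
$$v_n(y):=\int u_n(x^b)\,db,\qquad v(y):=\int u(x^b)\,db .$$
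Then $v_n\rightharpoonup v$. Apply Lemma 3 to $U(y,b)=u_n(x^b)$, and apply (C) to $x$ and $x^b$. Since also $\|u(x^b)-u(x)\|_2\to0$ as $\varepsilon\to0$, we get
$$I(u_n)\ge I(v_n)-o(1),\qquad I(v)=I(u)+o(1)\qquad(\varepsilon\to0), \tag{17}$$
uniformly in $n$.

Let $D_\sigma(v_n)$ be the squared $L^2$ distance from $v_n$ to the functions independent of $y_\sigma$. Consider the Hoeffding decomposition $u_n=\sum_Pu_{n,P}$, see [13, Ch. 8]. Here $P$ runs over the finite subsets of $\Gamma$, the term $u_{n,P}$ depends only on $x|_P$, and it has mean zero in each of these coordinates. We have
$$v_n=\sum_Pu_{n,P}\,1_{\{P\text{ has no marks}\}}.$$
The terms are orthogonal, and those with $\sigma\notin P$ do not depend on $y_\sigma$. Therefore
$$\sum_\sigma D_\sigma(v_n)\le\sum_P|P|(1-\varepsilon)^{|P|}\|u_{n,P}\|_2^2\le\frac{\|u_n\|_2^2}{\varepsilon}.$$
Passing to a subsequence, we may assume that $D_\sigma(v_n)\to d_\sigma$ for every $\sigma$. By Fatou's lemma, $\sum_\sigma d_\sigma<\infty$.

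*Step 2. Separating near and distant coordinates.* Let $y'$ be an independent copy of $y$. For a finite $F\subset\Gamma$ let $[y,y']_F$ be equal to $y$ on $F$ and to $y'$ elsewhere. Put $W_n(y,y'):=v_n([y,y']_F)$. By Lemma 3,
$$I(W_n)\ge I\big(\mathbf E[v_n\mid y|_F]\big).$$
The functions of $y|_F$ form a finite-dimensional space, so these conditional expectations converge strongly. Hence
$$\liminf_nI(W_n)\ge I\big(\mathbf E[v\mid y|_F]\big). \tag{18}$$

It remains to compare $I(W_n)$ with $I(v_n)$. Put $G:=F\cup\bigcup_iF\gamma_i$ and $\hat y:=[y,y']_G$. Since $\hat y$ has the same law as $y$,
$$I(v_n)=\mathbf E\,f\big(x(\hat y),(v_n(\gamma_i\hat y))_i\big).$$
The configurations $\gamma_i\hat y$ and $[\gamma_iy,\gamma_iy']_F$ differ by an independent resampling of the coordinates in the finite set $G\gamma_i^{-1}\setminus F$. The Efron–Stein inequality gives
$$\big\|v_n(\gamma_i\hat y)-W_n(\gamma_iy,\gamma_iy')\big\|_2^2\le2\sum_{\sigma\in G\gamma_i^{-1}\setminus F}D_\sigma(v_n).$$
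As $n\to\infty$, the right-hand side tends to a limit not exceeding $2\sum_{\sigma\notin F}d_\sigma$. Furthermore, $x(\hat y)$ and $x(y)$ agree on $F$. By (C),
$$\limsup_n|I(W_n)-I(v_n)|\to0\qquad\text{as }F\uparrow\Gamma .$$
The right-hand side of (18) tends to $I(v)$ as $F\uparrow\Gamma$. Thus $\liminf_nI(v_n)\ge I(v)$. Letting $\varepsilon\to0$ in (17), we conclude that $\lim_nI(u_n)\ge I(u)$. $\square$

**Example 2.** Let $\Gamma$ be the free group with generators $\gamma_1,\dots,\gamma_r$, $r\ge2$. For $K=[-1,1]$ and $c\ge0$ consider
$$I(u)=\int_\Theta\Big(u(x)^2-\frac cr\,u(x)\sum_{i=1}^ru(\gamma_ix)\Big)d\mu_\Theta(x).$$
The Cauchy–Schwarz inequality and constant functions show that $I$ is convex exactly when $c\le1$. The quadratic form along an orbit is $\|\xi\|^2-c\langle P\xi,\xi\rangle$, where $P$ is the operator of the simple random walk on $\Gamma$. The top of the spectrum of $P$ is $\sqrt{2r-1}/r$ by [10]. By Theorem 4, $I$ is weakly lower semicontinuous exactly when
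$$c\le\frac r{\sqrt{2r-1}} .$$

Now consider the same integrand on $\Theta\times[0,1]$, with $\Gamma$ acting trivially on the second factor. The sums along orbits are unchanged. However, the row has become unifiable, so by [15] semicontinuity holds exactly when $c\le1$. Thus no condition on the sums of $f$ along individual orbits can characterize weak lower semicontinuity for all nonamenable rows at once.
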